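# Lower Bounds for Planning in Combinatorial Action Spaces beyond All-Policy Realizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient planners for combinatorial action spaces assume that the Q-function of every policy is $\epsilon$-close to a linear function of $d$ features. We show that this assumption can fail for $m$ independent agents unless $d\ge 2^m$, and we prove lower bounds for two natural ways of admitting such agents. Let $H$ be the effective horizon. If only decentralized policies are realizable, the best sub-optimality of an oracle-efficient planner is $\tilde\Theta(\epsilon m\sqrt dH)$, for $m$ up to about $\sqrt d$. If instead the linear class is closed under Bellman backups up to $\epsilon$, no polynomial guarantee is possible: at $\epsilon=d^{-\Omega(\log H)}$, constant accuracy can require $\exp(d^{\Omega(1)})$ oracle calls. Both lower bounds are unconditional, and they hold even if the oracle maximizes arbitrary functions of the features.

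## 1 INTRODUCTION

Planning is the task of turning access to a simulator into a good policy. In a large state space the planner must generalize through features, and its error is a multiple of their approximation error $\epsilon$. With many agents there is a second difficulty: the joint actions cannot be listed, so the planner reaches them through an optimization routine.

Tkachuk et al. (2023) handled both difficulties under local simulator access, assuming that the Q-functions of *all* policies are approximately linear. They obtain sub-optimality $\tilde O(\epsilon dH^2)$ from a greedy oracle, and $\tilde O(\epsilon m\sqrt dH)$ when the features are additive over $m$ agents. The factor $m$ arises from approximating an expensive uncertainty check, and it disappears if the check is exact. They propose an extension to least-squares value iteration (LSVI) as future work.

We ask how much of this theory survives without the all-policy assumption.

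| Assumption | Covers tabular product MDPs | Upper bound | Lower bound |
|---|---|---|---|
| All policies realizable | No (Prop. 1) | $\tilde O(\epsilon\sqrt dH)$ | $\tilde\Omega(\epsilon\sqrt dH)$ |
| Decentralized policies realizable | Yes | $\tilde O(\epsilon m\sqrt dH)$ (Thm. 2) | $\tilde\Omega(\epsilon m\sqrt dH)$ (Thm. 3) |
| Low inherent Bellman error | Yes | – | $\epsilon\,d^{\Omega(\log H)}$ (Thm. 4) |

*Table 1: Sub-optimality with polynomially many calls to the simulator and to a general maximization oracle. The first row is due to Weisz et al. (2022). Parameter ranges are given in the theorems.*

**Contributions.** We first show that product MDPs, which Tkachuk et al. give as the basic example of their additive assumption, need not satisfy it. We then restrict the assumption to decentralized policies. This restores the example and the bound $\tilde O(\epsilon m\sqrt dH)$, but the factor $m$ becomes necessary, even with exact uncertainty checks. Finally, we consider low inherent Bellman error, the assumption behind LSVI, and show that every oracle-efficient planner amplifies this error superpolynomially. Table 1 collects the results.

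## 2 RELATED WORK

Yin et al. (2022) introduced confident planning with local access and analyzed it by coupling with a virtual algorithm. Weisz et al. (2022) obtained the optimal error with a policy update that changes an action only when improvement is certain. Our upper bound applies these two ideas agent by agent, together with the default actions of Tkachuk et al. (2023).

The known amplification of misspecification by $\sqrt d$ comes from nearly orthogonal features (Du et al., 2020; Lattimore et al., 2020), which we also use. Hiding a spike in a ball is a classical device in oracle lower bounds for convex bodies (Brieden et al., 2001).

Weisz et al. (2023) showed that all-policy realizability forces linear transitions into states where actions matter. Chen and Peng (2025) characterize when the value function of a given policy decomposes across agents. Proposition 1 is in the spirit of both. Karimi and Tan (2025) prove computational hardness when only a prescribed set of policies is realizable.

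Inherent Bellman error is the standard measure for fitted value iteration (Munos and Szepesvári, 2008). With unlimited computation, its amplification in episodic problems is of order $\sqrt dH$ (Zanette et al., 2020). For *exact* linear Bellman completeness, efficient algorithms are known for:

- constantly many actions (Golowich and Moitra, 2024);
- deterministic transitions with an argmax oracle (Mhammedi et al., 2026);
- enumerable action sets under a boundedness condition (Fan, 2026).

Hao et al. (2022) study LSVI with local access. We make no claim about their analysis, whose hypotheses may differ from ours. We know of no earlier superpolynomial lower bound on the amplification of inherent Bellman error with a simulator.

## 3 PRELIMINARIES

We consider discounted MDPs with rewards in $[0,1]$, initial state $\rho$, discount $\gamma$ and $H=1/(1-\gamma)$. We write $V_\pi$ and $Q_\pi$ for the value functions of a policy, and $V^*$ for the optimum over all policies. The Bellman operator is
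$$TQ(s,a)=r(s,a)+\gamma\,\mathbb E_{s'}\max_{a'}Q(s',a').$$

The action set is a product of $m$ finite ordered sets. The features are additive, $\phi(s,a)=\sum_i\phi_i(s,a_i)\in\mathbb R^d$, with Euclidean norm $\|\phi(s,a)\|\le1$. Let $Q_w=w^\top\phi$. A policy is *realizable* if $\|Q_\pi-Q_{w_\pi}\|_\infty\le\epsilon$ for some $w_\pi$ with $\|w_\pi\|\le b$.

At any state $s$ that it has seen, a planner can make three kinds of *calls*:

1. Query the simulator at $(s,a)$.
2. Evaluate the tuple $(\phi_i(s,a_i))_i$.
3. Submit any real function $f$ and receive the lexicographically first maximizer of $a\mapsto f((\phi_i(s,a_i))_i)$.

An *$N$-call planner* makes at most $N$ calls. It returns a stationary, possibly randomized policy that makes at most $N$ calls per decision. All other computation is free. The third kind of call implements the greedy oracle, and also the exact uncertainty check of Yin et al. (2022).

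**Assumption 1 (All-policy realizability).** Every stationary policy is realizable.

This is Assumption 4 of Tkachuk et al. (2023). Their Section 5 states that it holds for *product MDPs*, in which the agents act in separate realizable MDPs and the rewards are added. Their theorems do not depend on this statement, but the statement is incorrect.

**Proposition 1 (Product MDPs).** *There is a product of $m$ deterministic MDPs, each with four states and two actions, with the following property. Any feature map, additive or not, that realizes all policies with $\epsilon<\gamma/2$ has $d\ge2^m$. If $m\ge2$, no additive feature map does so.*

*Proof.* Each agent first chooses a bit $x_i$, which becomes its state. It then chooses a bit $a_i$, earns $a_i/m$, and terminates. For any $F:\{0,1\}^m\to\{0,1\}$, let every agent play $F(x)$ at the second step. This policy has $Q_\pi(\rho,x)=\gamma F(x)$.

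Suppose that $\sum_xc_x\phi(\rho,x)=0$ and $\sum_x|c_x|=1$. Realizability gives $\gamma|\sum_xc_xF(x)|\le\epsilon$ for every $F$. One of the indicators of $\{c_x>0\}$ and $\{c_x<0\}$ makes the left side at least $\gamma/2$. Hence the $2^m$ vectors $\phi(\rho,x)$ must be linearly independent. Additive features are linearly dependent when $m\ge2$. ∎

The obstruction is that one agent can react to another's state. The next two assumptions avoid it in different ways.

**Assumption 2 (Decentralized realizability).** States are tuples $s=(s_1,\dots,s_m)$, though not every tuple need be a state. Each $\phi_i$ depends on $s$ only through $s_i$. Every policy of the form $\prod_i\pi_i(a_i\mid s_i)$ is realizable.

**Assumption 3 (Low inherent Bellman error).** A symmetric convex set $\mathcal W\subseteq\{w:\|w\|\le b\}$ is given. For every $w\in\mathcal W$ there is $w'\in\mathcal W$ with $\|TQ_w-Q_{w'}\|_\infty\le\epsilon$.

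Product MDPs satisfy Assumption 2 with one block of features per agent, because $Q_\pi=\sum_iQ_{\pi_i}$. Tabular product MDPs with local rewards in $[0,1/m]$ also satisfy Assumption 3, with the class of sums of local tables bounded by $H/m$.

## 4 DECENTRALIZED REALIZABILITY

Existing analyses use a virtual policy that changes its behavior whenever the *joint* state is uncertain. Such a policy is not decentralized. We therefore decide uncertainty, and improve the policy, separately for each agent.

### 4.1 Agent-wise Confident Policy Iteration

Fix a default joint action $\bar a$, and let
$$\psi_i(s_i,a)=\phi_i(s_i,a)-\phi_i(s_i,\bar a_i).$$
The planner keeps a core set of triples $(s,i,a)$, initially empty, and the matrix
$$\Lambda=(\epsilon/b)^2I+\sum_{\text{core set}}\psi\psi^\top.$$
A local state $s_i$ is *covered* if $\|\psi_i(s_i,a)\|_{\Lambda^{-1}}\le1$ for all $a$.

Appendix A bounds the size of the core set by a positive integer $C=O(d\log(2+b/\epsilon))$. Set
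$$\eta=7\epsilon\sqrt C,\qquad L=\lceil H\log(H/\epsilon)\rceil,\qquad n_0=\Big\lceil \frac{H^2}{\epsilon^2}\log\frac{6(C+1)^2L}{\delta}\Big\rceil .$$

**Algorithm 1.** A *pass* starts from $\pi_0\equiv\bar a$ and performs the following steps for $t=0,\dots,L-1$.

1. For each core triple, estimate $Q_{\pi_t}(s,(a,\bar a_{-i}))-Q_{\pi_t}(s,\bar a)$, using $n_0$ rollouts of length $L$ for each term.
2. From these estimates $y$, compute $\hat w_t=\Lambda^{-1}\sum\psi y$.
3. Define $\pi_{t+1}$ as follows. At $s_i$, agent $i$ switches to the first maximizer of $\hat w_t^\top\psi_i(s_i,\cdot)$ if this raises that score by more than $3\eta$. Otherwise it keeps its action.

The pass then runs $n_0$ rollouts of $\pi_L$ of length $L$ from $\rho$, and returns $\pi_L$. Whenever a rollout meets an uncovered local state, a violating triple is added to the core set and a new pass begins.

### 4.2 Theoretical Guarantees

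**Theorem 2 (Upper bound).** *Suppose Assumption 2 holds with $\epsilon\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns a deterministic decentralized policy $\pi$ with*
$$V^*(\rho)-V_\pi(\rho)\le45\,\epsilon m\sqrt C\,H .$$
*It makes $\tilde O(d^2H^4/\epsilon^2)$ simulator queries, and $O(mL)$ other calls per query or decision.*

This matches the error of Politex-DAV and the query cost of LSPI-DAV in Tkachuk et al. (2023), and it covers product MDPs. The proof is in Appendix A. The factor $m$ cannot be removed.

**Theorem 3 (The factor $m$ is necessary).** *Let $\gamma\ge1/2$, $d\ge4$, $N\ge1$ and*
$$\tau=\sqrt{\frac{4\log(40N)}{\lfloor d/2\rfloor-1}}.$$
*Suppose $2\le m\le1/(2\tau)$ and $0<\epsilon\le\tau/(2m)$. For every $N$-call planner there is an MDP satisfying Assumption 2 with $b=4mH$ on which, with probability at least $1/2$, the returned policy satisfies*
$$V^*(\rho)-V_\pi(\rho)\ge\frac{\epsilon mH}{6\tau}=\Omega\Big(\epsilon mH\sqrt{d/\log(40N)}\Big).$$

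For polynomial $N$ the two theorems agree up to logarithms. The range $m\lesssim\sqrt d$ is the one in which the additive bounds of Tkachuk et al. improve on their greedy-oracle bounds. Under Assumption 1, by contrast, the team can be treated as a single agent, and Theorem 2 gives $\tilde O(\epsilon\sqrt dH)$.

In the construction, a planner only finds states with one active agent, where misspecification hides a gain of $\epsilon/\tau$. A secret action activates all $m$ agents. A decentralized policy cannot distinguish the two situations, which keeps its Q-function approximately linear. The proof is in Appendix B.

## 5 LOW INHERENT BELLMAN ERROR

We now turn to the proposed extension to LSVI. We take $\mathcal W$ to be a Euclidean ball, the parameter set used by Tkachuk et al. (2023).

**Theorem 4 (Superpolynomial amplification).** *Let $k\ge1$ and $q\ge100\cdot2^k$ be integers, and let $H\ge2^k$ and $d\ge q^{15}$. There is a family of finite deterministic MDPs with $k+1$ agents and $\log|\mathcal A|\le\mathrm{poly}(q)$ that satisfy Assumption 3 with*
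$$\mathcal W=\{w:\|w\|\le q^5\},\qquad\epsilon=q^{-k}.$$
*For every $N$-call planner with $N\le e^{q/4}$, there is a member on which $V^*(\rho)-V_\pi(\rho)\ge1/7$ with probability at least $1/2$. This holds even if calls are allowed at unvisited states.*

Take $q=\lfloor d^{1/15}\rfloor$ and $k=\lfloor\log_2H\rfloor$. For $2\le H\le q/100$, the amplification is then $d^{\Omega(\log H)}$. By fixing a large $k$ and letting $q$ grow, one also rules out every guarantee of the form
$$\epsilon^c\,\mathrm{poly}(d,H,b,\log|\mathcal A|),\qquad c>0,$$
for planners that make $\mathrm{poly}(d,H,b,1/\epsilon,\log|\mathcal A|)$ calls.

The idea is as follows. Each agent chooses a point in a convex body that contains a hidden spike. One agent's body stays large if it follows the spike, and shrinks along every trajectory the planner can find. Shrinking it outright would create a Bellman error comparable to its size. Instead, we hand the lost radius to other agents, and let the features weight the total radius of agents $j,\dots,k$ by $q^{-j}$. A transfer at a deep level is then cheap, and enough such transfers make one at the level above cheap as well. A binary counter schedules $2^k-1$ transfers, each with error at most $q^{-k}$, which together shrink the whole system by $q^{-k}$. The proof is in Appendix C.

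## 6 CONCLUSION

All-policy realizability can fail for independent agents, and both replacements studied here have a price. Decentralized realizability costs a factor $m$, up to logarithms. Low inherent Bellman error costs a superpolynomial factor.

Both lower bounds count feature evaluations and use individual action sets larger than the call budget, so they do not apply to planners that read the whole feature table. Theorem 3 does not settle the range $m\gg\sqrt d$. Theorem 4 needs $\epsilon>0$, and it does not cover closure of the class of *all* bounded linear functions.

## A PROOF OF THEOREM 2

**Core set size.** Each $\psi$ is a difference of two joint features, so $\|\psi\|\le2$. Each insertion at least doubles $\det\Lambda$. After $c$ insertions, the trace bound gives
$$2^c\le\big(1+4cb^2/(d\epsilon^2)\big)^d,$$
so $c\le C=O(d\log(2+b/\epsilon))$. There are thus at most $C+1$ passes, each with at most $(2CL+1)n_0L$ simulator queries.

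**Virtual pass.** Condition on the core set at the start of a pass. Define a virtual pass that uses the same simulator randomness and never restarts. Its policies $\tilde\pi_t$ are updated as in step 3, except that $w_{\tilde\pi_t}$ replaces $\hat w_t$ at uncovered local states.

These policies are decentralized, so $w_{\tilde\pi_t}$ exists. If the real pass finishes, both passes have the same rollouts and estimates, and $\pi_L=\tilde\pi_L$ on covered local states.

We have $\gamma^LH\le\epsilon$. By Hoeffding's inequality and a union bound, the following both hold with probability at least $1-\delta/(C+1)$:

- Every virtual Q-value estimate is accurate to $2\epsilon$.
- If the final rollouts meet no uncovered local state, then $\tilde\pi_L$ meets one within $L$ steps from $\rho$ with probability at most $\epsilon/H$.

Assume this event for every pass.

**Estimation.** Write $w=w_{\tilde\pi_t}$. Each regression target is within $6\epsilon$ of $w^\top\psi$. Hence
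$$\|\hat w_t-w\|_\Lambda\le(\epsilon/b)\|w\|+6\epsilon\sqrt C\le\eta .$$
At every local state, the scores used in the virtual update are therefore within $\eta$ of $w^\top\psi_i$.

**Improvement.** An agent that switches raises $w^\top\psi_i$ by at least $\eta\ge2\epsilon$. Thus $Q_{\tilde\pi_t}(s,\tilde\pi_{t+1}(s))\ge V_{\tilde\pi_t}(s)$ at every state, with equality if nobody switches. By the policy improvement theorem, $Q_{\tilde\pi_{t+1}}\ge Q_{\tilde\pi_t}$.

After the update, each agent is within $5\eta$ of maximizing $w^\top\psi_i$. Therefore
$$V_{\tilde\pi_{t+1}}(s)\ge Q_{\tilde\pi_t}(s,\tilde\pi_{t+1}(s))\ge\max_aQ_{\tilde\pi_t}(s,a)-5m\eta-2\epsilon .$$
This gives $\|V^*-V_{\tilde\pi_{t+1}}\|_\infty\le6m\eta+\gamma\|V^*-V_{\tilde\pi_t}\|_\infty$, and so
$$\|V^*-V_{\tilde\pi_L}\|_\infty\le6m\eta H+\epsilon.$$

In the pass that finishes, $|V_{\pi_L}(\rho)-V_{\tilde\pi_L}(\rho)|\le H(\epsilon/H)+\gamma^LH\le2\epsilon$. The total error is at most $42\epsilon m\sqrt CH+3\epsilon$. ∎

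## B PROOF OF THEOREM 3

Both lower bounds compare the true MDP with a *reference* MDP that has no secret. The following lemma handles the maximization oracle.

**Lemma 5 (Oracle agreement).** *Fix a state. Suppose that each agent's first action has the same true and reference feature. Suppose also that the true feature of each other action is either its reference feature or that of the agent's first action. If the reference oracle's answer $a$ has the same feature tuple in both MDPs, then the true oracle also returns $a$.*

*Proof.* Let $a'$ be the true answer. Every component of $a'$ has its reference feature, since otherwise replacing it by the first action would give an earlier maximizer. So the objective values of $a$ and $a'$ do not depend on the MDP. Each is optimal in one MDP, hence both are optimal in both. Each is the first maximizer in one MDP, so $a=a'$. ∎

### B.1 Construction

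Put $n=\lfloor d/2\rfloor-1$, $A=40N$, $J=100N^2$ and $\beta=\epsilon/\tau$. Then $m\beta\le1/2$.

Choose unit vectors $v_1,\dots,v_A\in\mathbb R^n$ whose pairwise inner products are at most $\tau$ in absolute value. They exist because two random normalized sign vectors violate this bound with probability at most $2e^{-n\tau^2/2}=2/A^2$. Let $v_0=0$. Each agent has actions $0,\dots,A$.

The secret consists of an action $a^*\in[A]$ and a function $\chi:[J]\to\{0,1\}$. Write $v^*=v_{a^*}$. A local state is *start*, *idle*, or an *active* state $(j,c)\in[J]\times\{0,1\}$. An active state is *full* if $c=\chi(j)$. There are three kinds of joint states:

- $\rho$, in which all agents are at start;
- *solo* states, in which one agent is active and the others are idle;
- *crowd* states, in which all agents are active and full.

**Features.** For an active agent let $\xi_i=v_{a_i}$, except that $\xi_i=0$ if it plays $a^*$ and is not full. For an idle agent let $\xi_i=0$. At $\rho$, agent 1 has feature $(1,v_{a_1},0,0)/(2m)$ and the others have feature zero. Elsewhere,
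$$\phi_i=(0,0,1/m,\xi_i)/(2m).$$
These features are local and satisfy $\|\phi\|\le1$. We pad them to dimension $d$.

**Rewards.** The reward at $\rho$ is zero. At a solo state it is $1/2+\beta$ if the active agent is full and plays $a^*$, and $1/2$ otherwise. At a crowd state it is $1/2+\beta\sum_i\langle\xi_i,v^*\rangle$.

**Transitions.** Solo and crowd states lead back to $\rho$. Define
$$p(a)=\tfrac12+(m-\tfrac12)\langle v_a,v^*\rangle .$$
Then $p(a^*)=m$. For $a\ne a^*$ we have $p(a)\in[0,1]$, because $m\tau\le1/2$.

From $\rho$, the action $a_1=a^*$ leads to a crowd state with independent uniform labels $j$. Any other action leads to a solo state. Its active agent and label are uniform, and it is full with probability $p(a_1)$, all independently.

### B.2 Realizability

Fix a decentralized policy and let $V=V_\pi(\rho)$. Away from $\rho$, its Q-function is within $\beta\tau=\epsilon$ of
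$$\tfrac12+\gamma V+\beta\sum_i\langle\xi_i,v^*\rangle .$$

Draw a uniform agent and a uniform full local state, and let $a$ be that agent's action. Put $g=\mathbb E\langle v_a,v^*\rangle$ and $g'=\Pr(a=a^*)$, so that $|g-g'|\le\tau$. If $a_1=a^*$, the Q-value at $\rho$ is
$$\gamma\big(\tfrac12+\beta g\,p(a_1)\big)+\gamma^2V.$$
For any other $a_1$, the same formula holds with $g'$ in place of $g$. This changes it by at most $\beta\tau=\epsilon$.

The two displays are linear in separate feature blocks. Their constant terms are at most $H$ in absolute value, and their vector coefficients have norm at most $1/2$. Hence $\|w_\pi\|\le2m\sqrt{2H^2+1/2}\le4mH$.

### B.3 Indistinguishability

In the reference MDP, $\rho$ always leads to a uniform solo state. Every active agent has $\xi_i=v_{a_i}$, and all solo rewards are $1/2$.

Run the planner in the reference MDP, and then run its policy for two steps. This takes at most $3N+2\le5N$ calls. Each call *names* one action: the one submitted or returned for agent 1 at $\rho$, or for the active agent elsewhere.

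Draw the secret uniformly. The reference run is independent of it. So the probability that $a^*$ is named, or that a label is generated twice, is at most
$$\frac{5N}{A}+\frac{(5N)^2}{2J}=\frac14 .$$

Until one of these events occurs, the true and reference runs can be coupled to agree. For a fresh label $j$, the bit $c$ is uniform because $\chi(j)$ is. Features and rewards agree at actions other than $a^*$, and oracle answers agree by Lemma 5.

Let $P(\pi)$ be the probability that the returned policy's second reward differs from $1/2$. We have shown that $\mathbb EP(\pi)\le1/4$. By averaging and Markov's inequality, there is a secret for which $P(\pi)\le1/2$ with probability at least $1/2$.

Always playing $a^*$ earns $1/2+m\beta$ at every second step. On the event above,
$$V^*(\rho)-V_\pi(\rho)\ge\frac{\gamma}{1-\gamma^2}\cdot\frac{m\beta}{2}\ge\frac{\epsilon mH}{6\tau}.\qquad∎$$

## C PROOF OF THEOREM 4

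Put $h=2^k$, $n=q^{13}$ and $K=q^3$. Number the agents $0,\dots,k$. For any per-agent quantity $x$, write $x_{\ge j}=\sum_{i=j}^kx_i$. These tail sums determine $x$.

### C.1 Construction

A state of *depth* $t<h$ is a sequence of $t$ joint actions, and $\rho$ is the empty sequence. Taking an action appends it. After acting at depth $h-1$, the process enters an absorbing state with zero features and rewards.

**Schedule.** Maintain integers $p_0\le\dots\le p_k$, all zero at depth 0. The *pivot* at a given depth is the largest $\ell$ with $\ell+p_\ell<k$. To advance the depth, set $p_\ell,\dots,p_k$ to the old value of $p_\ell+1$.

The quantity
$$\sum_{j:\,j+p_j<k}2^{k-1-j-p_j}$$
starts at $h-1$. Each step replaces its smallest term $2^e$ by $2^{e-1}+\dots+1$, which lowers it by exactly one. So a pivot exists at depths $0,\dots,h-2$, and none exists at depth $h-1$.

Define *nominal masses* $\bar\mu_i\ge0$ by $\bar\mu_{\ge j}=q^{-p_j}$. The choice of pivot gives
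$$q^{-\ell-1}\bar\mu_{\ge\ell+1}\le q^{-k},\qquad \bar\mu_k\ge q^{-k},\qquad \bar\mu_{\ge0}\le q^{-k}\ \text{ at depth }h-1.\tag{1}$$

**Actions.** The secret is a vector $u\in\{\pm n^{-1/2}\}^n$. Let $\mathsf B$ be the unit ball of $\mathbb R^n$, and define a spiked ball and a flat disc:
$$\mathsf S=\operatorname{conv}(\mathsf B\cup\{Ku\}),\qquad \mathsf D=\{y:\|y\|\le K^2,\ |\langle y,u\rangle|\le1\}.$$

At each state, agent $i$ has a *mass* $\mu_i$ and a *spike mass* $\sigma_i$. At $\rho$ we set $\mu_k=1$ and $\sigma_k=1/2$, and all the others to zero. Write $c_i=\mu_i-\sigma_i$, and form the Minkowski sum
$$\mathcal K_i=c_i\mathsf B+\sigma_i\mathsf S+\bar\mu_i\mathsf D .$$

Each agent's action set is the grid $\omega\mathbb Z^n\cap2K^2\mathsf B$, where $\omega=q^{-k}/(2K^2\sqrt n)$. The zero action comes first. This gives $\log|\mathcal A|\le\mathrm{poly}(q)$. Given an action, let $y_i=a_i$ if $a_i\in\mathcal K_i$, and $y_i=0$ otherwise.

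**Mass updates and rewards.** A state-action pair is *quiet* if $|\langle y_i,u\rangle|\le\bar\mu_i$ for every agent, at this step and at all earlier steps. Let $\iota=0$ for quiet pairs and $\iota=1$ otherwise. Put
$$\hat\sigma_i=\frac{\langle y_i,u\rangle+\mu_i+\bar\mu_i}{K+1}.\tag{2}$$

With pivot $\ell$, the masses at the next state are given by
$$(\mu'_{\ge j},\sigma'_{\ge j})=\begin{cases}(\mu_{\ge j},\ \hat\sigma_{\ge j}),&j<\ell,\\[2pt] \big(\tfrac1q\mu_{\ge\ell}+\iota(1-\tfrac1q)\hat\sigma_{\ge\ell+1},\ \ \hat\sigma_{\ge\ell}\big),&\ell\le j\le k.\end{cases}\tag{3}$$

The reward is $\iota\,\hat\sigma_{\ge0}$ at depth $h-1$, and zero elsewhere. By induction on the depth, every quiet pair satisfies
$$\mu_i=\bar\mu_i,\qquad\hat\sigma_i\le3\bar\mu_i/K.\tag{4}$$

**Features.** Define
$$\psi(s,a)=\Big(q^7,\ (q^{-j}y_{\ge j})_{j=0}^k,\ (q^{1-j}\mu_{\ge j})_{j=0}^k\Big).$$
The feature vector has one block per depth. At depth $t$, block $t$ equals $(1-1/h)^t\psi/(2q^7)$ and the other blocks vanish.

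This map is additive: assign the terms in $y_i$ and $\mu_i$ to agent $i$, and the constant to agent 0. Its dimension is at most $2h^2n\le q^{15}$, and we pad it with zeros.

### C.2 The Masses Remain Valid

**Lemma 6.** *At every state of depth $t$:*

- *(a) $\sigma_i\ge0$ for all $i$, and $\mu_{\ge0}\le1$;*
- *(b) $c_i\ge\frac12(1-1/q)^t\bar\mu_i$ for all $i$;*
- *(c) $c_i\ge(1-10/K)^t\mu_i$ for $i<k$.*

*Moreover, $0\le\hat\sigma_i\le\mu_i$ for every action.*

*Proof.* Claims (a)–(c) hold at $\rho$. Assume them at depth $t$. Since $q\ge100h$, claim (b) gives $\bar\mu_i\le4c_i$. On $\mathcal K_i$ we have
$$-\mu_i-\bar\mu_i\le\langle y_i,u\rangle\le K\sigma_i+c_i+\bar\mu_i.$$
Hence $0\le\hat\sigma_i\le\sigma_i+2(c_i+\bar\mu_i)/(K+1)$, and
$$\hat c_i:=\mu_i-\hat\sigma_i\ge(1-10/K)c_i\ge(1-1/q)c_i\ge0.\tag{5}$$
This proves the final assertion. Together with (c), it also gives $\hat\sigma_i\le10h\mu_i/K\le\mu_i/q^2$ for $i<k$.

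Now suppose $t<h-1$ and apply (3). All new spike masses are nonnegative. The agents $i\ge\ell$ together release the mass
$$e=(1-\tfrac1q)(\mu_{\ge\ell}-\iota\hat\sigma_{\ge\ell+1})\ge(1-\tfrac1q)\hat c_{\ge\ell}\ge0.$$
This mass goes to agent $\ell-1$, or is discarded if $\ell=0$. So (a) is preserved. For (b) and (c) there are four cases.

*Agents $i<\ell-1$.* Here $c_i'=\hat c_i$, and $\mu_i$ and $\bar\mu_i$ are unchanged. Both claims follow from (5).

*Agent $\ell-1$.* Here $c'_{\ell-1}=\hat c_{\ell-1}+e$ and $\mu'_{\ell-1}=\mu_{\ell-1}+e$, while the nominal mass grows by $(1-1/q)\bar\mu_{\ge\ell}$. Both claims follow from (5) and the lower bound on $e$.

*Agents $\ell\le i<k$.* All their masses, including the nominal ones, become zero.

*Agent $k$.* Its new nominal mass is $\bar\mu_{\ge\ell}/q$. If $\iota=1$, then $\hat\sigma_\ell\le\mu_\ell/q^2$ gives
$$c_k'=\tfrac1q\hat c_{\ge\ell+1}+\tfrac1q\mu_\ell-\hat\sigma_\ell\ge\tfrac1q(1-\tfrac1q)c_{\ge\ell}.$$
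If $\iota=0$, then (4) gives
$$c_k'=\tfrac1q\bar\mu_{\ge\ell}-\hat\sigma_{\ge\ell}\ge\tfrac1q(1-\tfrac1q)\bar\mu_{\ge\ell}.$$
In both cases (b) follows. ∎

Thus the bodies are well defined and the rewards lie in $[0,1]$. With $R=\mu_i+\bar\mu_i$, we have
$$R\,\mathsf B\subseteq\mathcal K_i\subseteq K^2R\,\mathsf B.$$
It follows that $\|\psi\|\le q^7+2(2q^6+q)\le2q^7$, so $\|\phi\|\le1$.

These inclusions also show that **every $y\in\mathcal K_i$ is within $q^{-k}$ of an action that lies in $\mathcal K_i$**. Put $\omega'=\omega\sqrt n$. If $R\le\omega'$, use the zero action. Otherwise, the ball of radius $\omega'$ around $(1-\omega'/R)y$ lies in $\mathcal K_i$ and contains a grid point. In both cases the distance is at most $(K^2+1)\omega'\le q^{-k}$.

### C.3 Bound on the Inherent Bellman Error

Summarize a state by the vector
$$z(s)=\Big(q^7,\ \big((K+1)q^{-j}\sigma_{\ge j}\big)_{j=0}^k,\ (q^{1-j}\mu_{\ge j})_{j=0}^k\Big).$$
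We show that maximization over actions, and then the transition, are almost linear in this summary and almost preserve norms.

**Lemma 7.** *For each depth and each vector $w$ of the dimension of $\psi$, there is $\tilde w$ with $\|\tilde w\|\le(1+3/q)\|w\|$ such that, at all states of that depth,*
$$\Big|\max_aw^\top\psi(s,a)-\tilde w^\top z(s)\Big|\le q^{1-k}\|w\|.$$

*Proof.* Write $w=(\alpha,(v_j)_j,(\beta_j)_j)$. Let $W_i=\sum_{j\le i}q^{-j}v_j$ and $W_{-1}=0$, so that $\|W_i\|\le2\|w\|$. The part of $w^\top\psi$ that depends on the action is $\sum_i\langle W_i,y_i\rangle$.

Maximizing over the bodies instead of the grid changes the value by at most $2(k+1)q^{-k}\|w\|\le q^{1-k}\|w\|$. The maximum over the bodies is
$$\sum_i\Big(\mu_i\|W_i\|+\sigma_ig(W_i)+\bar\mu_i\max_{y\in\mathsf D}\langle W_i,y\rangle\Big),$$
where $g(W)=\max\{K\langle W,u\rangle-\|W\|,\,0\}$.

Summation by parts shows that the full maximum equals $\tilde w^\top z(s)$, where the three parts of $\tilde w$ are
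$$\alpha+q^{-7}\sum_i\bar\mu_i\max_{y\in\mathsf D}\langle W_i,y\rangle,\qquad \frac{q^j\big(g(W_j)-g(W_{j-1})\big)}{K+1},\qquad \beta_j+q^{j-1}\big(\|W_j\|-\|W_{j-1}\|\big).$$

The first part differs from $\alpha$ by at most $2\|w\|/q$. The function $g$ is $(K+1)$-Lipschitz, so the $j$-th middle entry is at most $\|v_j\|$ in absolute value. The $j$-th entry of the last part differs from $\beta_j$ by at most $\|v_j\|/q$. The norm bound follows. ∎

**Lemma 8.** *For each $t<h-1$ there is a matrix $G_t$ with $\|G_t\|\le(1+2/q)(1+6/q)$ such that every transition $(s,a)\to s'$ from depth $t$ satisfies*
$$\|z(s')-G_t\psi(s,a)\|\le q^{-k}.$$

*Proof.* Let $\hat z$ be $z(s)$ with $\hat\sigma$ in place of $\sigma$. Denote its last two parts by $\hat z^\sigma$ and $\hat z^\mu$. By (2),
$$\hat z^\sigma_j=\langle q^{-j}y_{\ge j},u\rangle+\tfrac1q\,(q^{1-j}\mu_{\ge j})+(q^{-j-7}\bar\mu_{\ge j})\,q^7.\tag{6}$$
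So $\psi\mapsto\hat z$ is linear. It is a contraction plus a map of norm at most $1/q+2q^{-7}\le2/q$.

Next, the update (3) with $\iota=1$ is linear in $\hat z$. It keeps the constant, the entries $\hat z^\sigma_j$ for $j\le\ell$, and the entries $\hat z^\mu_j$ for $j<\ell$. The remaining entries of $z(s')$ are
$$z^\sigma_j=q^{\ell-j}\hat z^\sigma_\ell\quad(j>\ell),\qquad z^\mu_j=q^{\ell-j}\Big(\tfrac1q\hat z^\mu_\ell+(1-\tfrac1q)\tfrac{q^2}{K+1}\hat z^\sigma_{\ell+1}\Big)\quad(j\ge\ell).$$
This map is a coordinate projection plus maps of norm at most $2/q$ and $4/q$. Let $G_t$ be the composition of the two linear maps.

The identity $z(s')=G_t\psi$ is exact when $\iota=1$. When $\iota=0$, (4) and (1) bound the error by
$$2q^{1-\ell}\hat\sigma_{\ge\ell+1}\le\tfrac6q\,q^{-\ell-1}\bar\mu_{\ge\ell+1}\le q^{-k}.\qquad∎$$

We can now verify Assumption 3. Let $w=(w_0,\dots,w_{h-1})$ have norm at most $q^5$. For $t<h-1$, set
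$$w'_t=\gamma(1-1/h)\,G_t^\top\tilde w_{t+1}.$$
By Lemmas 7 and 8, at these depths
$$|TQ_w-Q_{w'}|\le\frac{(q^{1-k}+2q^{-k})\,q^5}{2q^7}\le q^{-k}.$$
Also $(1+3/q)(1+2/q)(1+6/q)\le1+1/(2h)$. So these blocks of $w'$ have joint norm at most $(1-1/(2h))q^5$.

At depth $h-1$, $TQ_w$ equals the reward. By (6) and $(1-1/h)^{h-1}\ge1/e$, there is a block $w'_{h-1}$ of norm at most $6q^4$ for which $Q_{w'}=\hat\sigma_{\ge0}$. This differs from the reward only at quiet pairs, and there by at most $q^{-k}$, using (4) and (1).

Finally, $\|w'\|\le(1-1/(2h))q^5+6q^4\le q^5$. Assumption 3 therefore holds with $\epsilon=q^{-k}$.

### C.4 The Optimal Value

Let agent $k$ always choose an action in $\mathcal K_k$ within $q^{-k}$ of a maximizer of $\langle y,u\rangle$. By (2) and (1),
$$\hat\sigma_k\ge\sigma_k+\frac{2(c_k+\bar\mu_k)-q^{-k}}{K+1}\ge\sigma_k .$$
The update gives $\sigma_k'=\hat\sigma_{\ge\ell}\ge\hat\sigma_k$, so $\hat\sigma_k\ge1/2$ at every depth. By (4), these pairs are not quiet. Since $H\ge h$,
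$$V^*(\rho)\ge\gamma^{h-1}/2\ge1/(2e).$$

### C.5 Indistinguishability

Whenever $\mu_i=\bar\mu_i$, we have
$$\{y\in(K^2+1)\bar\mu_i\mathsf B:\ |\langle y,u\rangle|\le\bar\mu_i\}\ \subseteq\ \mathcal K_i\ \subseteq\ (K^2+1)\bar\mu_i\mathsf B.\tag{7}$$
To see this, note that $\bar\mu_i(\mathsf B+\mathsf D)\subseteq\mathcal K_i\subseteq\bar\mu_i(\mathsf S+\mathsf D)$. The first inclusion in (7) follows by splitting $y$ in the ratio $1:K^2$. The second follows from convexity and the bound
$$\|Ku+y\|^2\le K^2+2K+K^4\le(K^2+1)^2\qquad(y\in\mathsf D).$$

The reference MDP has the same states, actions and transitions, and zero rewards. Its features use the nominal masses and the vectors
$$\bar y_i=a_i\,\mathbf 1\{\|a_i\|\le(K^2+1)\bar\mu_i\}.$$
It does not depend on $u$.

Call a pair *safe* if $|\langle\bar y_i,u\rangle|\le\bar\mu_i$ for every agent, at this step and at all earlier steps. By (7) and induction on the depth, a safe pair is quiet and has the same features and reward in both MDPs. If the reference oracle's answer forms a safe pair, then (7) and Lemma 5 show that the true oracle returns it too.

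Draw $u$ uniformly. By Hoeffding's inequality, any fixed pair is unsafe with probability at most
$$2h(k+1)\exp\Big(-\frac{n}{2(K^2+1)^2}\Big)\le2h^2e^{-q/3}.$$

Run the planner in the reference MDP, and then run its policy for $h$ steps. At most $N+h(N+1)\le3hN$ pairs are queried, evaluated, returned or played. They are independent of $u$, whether or not their states were visited before. All of them are safe except with probability at most
$$6h^3Ne^{-q/3}\le6h^3e^{-q/12}\le1/100.$$

When all are safe, the true run coincides with the reference run and earns nothing. The return never exceeds 1, so $\mathbb EV_\pi(\rho)\le1/100$. Hence there is a secret for which $V_\pi(\rho)\le1/50$ with probability at least $1/2$. On that event,
$$V^*(\rho)-V_\pi(\rho)\ge\frac1{2e}-\frac1{50}>\frac17.\qquad∎$$
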